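# A Short Stability Proof for Tactile-based Blind Grasping with Tuned PID Gains and a Hurwitz Input Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tactile-based blind grasping, a robotic hand moves an unknown object using on-board sensing alone. Shaw-Cortez, Oetomo, Manzie and Choong state that a PID law performs this task semi-globally, and they derive the claim from singular perturbation theorems. Here a direct proof is given, consisting of one shift of the integrator and one block-diagonal Lyapunov function. It gives semi-global exponential stability for grasps that stay uniformly regular, under disturbances that are smooth, uniformly in time, and constant at rest. Read literally, the original statement is false, so two restrictions are made. The gains must grow together, as they do in the original tuning rule, and the kinematic model error must leave a certain input matrix Hurwitz. The original argument depends on both restrictions, and it is shown that neither can be dropped.

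## 1. Introduction

In-hand manipulation is the task of bringing a grasped object to a desired pose by moving the fingertips. Outside the laboratory, the mass and shape of the object and the loads on it are rarely known, and the kinematics of the hand are known only approximately. A controller for this setting must therefore work from joint and tactile measurements and a rough model. The controller of Shaw-Cortez et al. [1] does so by applying PID feedback to a virtual frame attached to the fingertips.

The analysis differs from that of a robot arm because the fingertips roll. The configuration of the hand and object depends on the path taken, and is not a function of the task error. The same is true of the input needed to hold the object still. Thus the final value of the integrator is not fixed by the reference, and there is no single equilibrium about which to build a Lyapunov function.

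### Related Work

Theorem 1 and Corollary 1 of [1] assert semi-global asymptotic and exponential stability. Their proof rewrites the PID law as a disturbance observer, differentiates the total disturbance, and puts the result in singularly perturbed form. The stability argument itself is then imported from Alvarez-Ramirez, Cervantes and Kelly [2] and from [3, Theorem 11.4].

Direct Lyapunov proofs exist for other classes of systems. Zhao and Guo [4] and Zhao [5] prove global regulation with scalar gains for second-order systems whose state derivatives are globally bounded. Zhao, Zhu and Guo [6] prove global regulation for manipulators with one degree of freedom, and show that scalar gains cannot always achieve it with more. These stability proofs subtract a constant from the integrator and use a Lyapunov matrix that depends on the gains and couples all three states. They do not cover matrix gains or the additional states produced by rolling.

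The ingredients used here are classical. High-gain feedback of a combination of the error, its integral and its derivative is the structure of Khalil's universal integral controller [7]. Fixing a compact level set before choosing the gain is the method of Teel and Praly [8]. Parameter-dependent Lyapunov equations and the subtraction of a moving equilibrium are standard [3, Chapters 9 and 11]. A load is treated as a state-dependent bias for the integrator in [9].

The contribution of this paper is to arrange these ingredients into a short and complete proof for the grasping system. The integrator is measured from the value that would hold the *current* configuration at rest. The load then cancels exactly, and one application of Young's inequality gives boundedness, stability and an exponential rate together. No observer, derivative of the Coriolis terms, or singular perturbation theorem is needed. The only stability result quoted in the main proof is Lyapunov's theorem for a constant matrix.

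The statement in [1] cannot be proved as written, for two reasons.

1. It allows the three gains to exceed their thresholds independently, but raising the integral gain alone destroys stability. The argument in [1] treats only a one-parameter tuning family. The present proof covers that family and, under a bound on the model error, independent gains with bounded ratios.
2. It asks only that the approximate kinematics have full rank, which permits feedback of the wrong sign. The present proof requires the boundary layer system of [1] to be exponentially stable (Assumption 3).

Section 4 shows that both restrictions are needed. With them, and with the standing assumptions of [1] read uniformly as in Section 2, both stability claims of [1] are recovered.

### Notation

The norm $\|\cdot\|$ is the Euclidean or induced norm. Positive definite matrices are symmetric, and $K>K'$ means that $K-K'$ is positive definite. A matrix is Hurwitz if all its eigenvalues have negative real part.

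Lyapunov's theorem [3, Theorem 4.6] states that $F$ is Hurwitz if and only if $F^TQ+QF<0$ for some $Q>0$. In that case the linear equation $F^TQ+QF=-I$ has exactly one solution, and it is positive definite.

## 2. System Model

### 2.1. Hand-Object System

The model is that of [1, 10]. A hand with joint coordinates $q\in\mathbb R^{3n}$ holds a rigid object at $n$ rolling contacts. The object has pose $x_o$ and twist $\dot x_o$. With hand Jacobian $J_h$ and grasp map $G$,

$$
J_h\dot q=G^T\dot x_o,\qquad M_{ho}\ddot x_o+C_{ho}\dot x_o=GJ_h^{-T}(u+\tau_e)+w_e. \tag{1}
$$

Here $u$ is the joint torque, and $\tau_e,w_e$ are disturbances on the hand and the object. In terms of the positive definite inertias $M_h,M_o$ and the Coriolis matrices $C_h,C_o$,

$$
M_{ho}=M_o+GJ_h^{-T}M_hJ_h^{-1}G^T,\qquad
C_{ho}=C_o+GJ_h^{-T}\Big(C_hJ_h^{-1}G^T+M_h\tfrac{d}{dt}[J_h^{-1}G^T]\Big).
$$

The full configuration is denoted $z=(q,x_o)$.

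### 2.2. Problem Formulation

The task state $x(q)\in\mathbb R^6$ consists of the centroid $p_a$ of points $p_{t_i}$ fixed on the fingertips, and three orientation coordinates of the virtual frame that these points define. The twist of this frame is $P\dot x$. For a constant reference $r$, the error is $e=x(q)-r$.

Let $J_a=\frac{\partial x}{\partial q}J_h^{-1}G^T$ and $H=J_h^{-1}G^TJ_a^{-1}$. The constraint in (1) gives

$$
\dot q=H\dot e,\qquad \dot x_o=J_a^{-1}\dot e. \tag{2}
$$

Substituting (2) into the dynamics and multiplying by $J_a^{-T}$ gives

$$
M_a\ddot e+C_a\dot e=H^T(u+\tau_e)+J_a^{-T}w_e, \tag{3}
$$

where $M_a=J_a^{-T}M_{ho}J_a^{-1}>0$ and $C_a=J_a^{-T}\big(M_{ho}\frac{d}{dt}[J_a^{-1}]+C_{ho}J_a^{-1}\big)$.

The controller will use approximations $\hat J_h(q),\hat G(q)$ of $J_h,G$, and an internal force input $u_f$.

**Assumption 1.** The contacts roll without slipping, and the configuration remains in a set $Z$ that does not depend on the gains. Near $Z$, the model and its approximations are smooth, $J_h,J_a,P$ are invertible, and $\hat J_h,\hat G$ have full rank. Each set $Z_R=\{z\in Z:\|e\|\le R\}$ is compact.

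**Assumption 2.** The terms $\tau_e,w_e,u_f$ are $C^1$ functions of $(t,z,\dot e)$ that do not depend on $t$ when $\dot e=0$. Their derivatives with respect to $\dot e$ are bounded on compact sets of $(z,\dot e)$, uniformly in $t$.

**Remark 1.** Assumption 1 is the uniform version of Assumptions 1–4 and 6 of [1], which postulate that the grasp never slips or becomes singular. Uniformity is used there to bound the inertia. Boundedness of $e$, $\dot e$ or the integrator is not assumed here.

Assumption 2 expresses Assumptions 5 and 7 of [1], which say that these terms are constant at rest. Its last condition is automatic for time-invariant terms such as gravity, viscous friction and the centroid internal force law of [1]. Internal forces that also depend on the PID output are treated in Section 3.4.

**Problem 1.** Given $\Delta>0$, find gains for which rest at the reference is stable and $(e,\dot e)\to0$ whenever $\|(e(0),\dot e(0))\|\le\Delta$.

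## 3. Proposed Solution

### 3.1. Controller

The control law of [1] is

$$
u=\hat J_h^T\big((P^T\hat G)^\dagger u_m+u_f\big),\qquad
u_m=-K_pe-K_i\sigma-K_d\dot e,\qquad \dot\sigma=e, \tag{4}
$$

where $\dagger$ denotes the Moore–Penrose inverse. The integrator is normally started at $\sigma(0)=0$. Substitution into (3) gives

$$
\ddot e=f(t,z,\dot e)+M_a^{-1}Bu_m, \tag{5}
$$

where

$$
B(z)=H^T\hat J_h^T(P^T\hat G)^\dagger,\qquad
f=M_a^{-1}\big(-C_a\dot e+H^T(\hat J_h^Tu_f+\tau_e)+J_a^{-T}w_e\big).
$$

The matrix $B-I$ measures the kinematic model error, and is called $D_1$ in [1].

By Assumption 2, $f_0(z)=f(t,z,0)$ is a $C^1$ function of $z$ alone. The mean value theorem and (2) give the two estimates on which the proof rests. For $(z,\dot e)$ in a compact subset of $Z\times\mathbb R^6$, uniformly in $t$,

$$
f-f_0=O(\|\dot e\|),\qquad \tfrac{d}{dt}\varphi(z)=O(\|\dot e\|)\quad\text{for each fixed }C^1\text{ function }\varphi. \tag{6}
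$$

The gains are parameterized by $\varepsilon>0$ as

$$
K_p=\tfrac1\varepsilon\hat MK_2+\tilde K_p,\qquad
K_i=\tfrac1\varepsilon\hat MK_1,\qquad
K_d=\tfrac1\varepsilon\hat M+\tilde K_d. \tag{7}
$$

Here $\hat M>0$, the offsets $\tilde K_p,\tilde K_d$ are arbitrary fixed matrices, and $K_1,K_2$ are such that

$$
F=\begin{bmatrix}0&I\\-K_1&-K_2\end{bmatrix}
$$

is Hurwitz. In particular, $K_1$ is invertible. The tuning rule of [1, 2] is a special case of (7), as shown in Section 3.3.

**Assumption 3.** For each $z\in Z$, the matrix $-A(z)$ is Hurwitz, where $A=M_a^{-1}B\hat M$.

**Remark 2.** Since $M_aA+A^TM_a=B\hat M+\hat MB^T$, Assumption 3 holds whenever the right side is positive definite. For $B=I$ it therefore holds for every $\hat M>0$. It also holds if $\|I-A\|<1$, which is condition (33) of [1] with the model error included.

The argument of [1] needs this assumption too. Its fast state is $y=\ddot e+K_2\dot e+K_1e$. Its remainder $\phi$ contains $M_a^{-1}D_1\dot u_m$, and $\dot u_m$ contains $-\hat My/\varepsilon$. Once that term is accounted for, the boundary layer system is $y'=-Ay$.

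### 3.2. Stability Analysis

By Assumption 3, $B$ is invertible. The input that holds the system at rest in configuration $z$ is therefore $u_0(z)=-B^{-1}M_af_0(z)$. The deviation of the integrator from the value that supplies this input is

$$
\xi=\sigma+K_i^{-1}u_0(z)=\sigma+\varepsilon g(z),\qquad g=(\hat MK_1)^{-1}u_0. \tag{8}
$$

The function $g$ is $C^1$ and does not depend on $\varepsilon$. The system is at rest at the reference exactly when $(\xi,e,\dot e)=0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and consider (2)–(4) with the gains (7). For every $\Delta>0$ there exist $\varepsilon^*,c,\alpha>0$ with the following property. If $0<\varepsilon<\varepsilon^*$, $\|(e(0),\dot e(0))\|\le\Delta$, and either $\sigma(0)=0$ or $\|\xi(0)\|\le\Delta$, then the motion exists for all $t\ge0$ and*

$$
\|(\xi,e,\dot e)(t)\|\le c\,\exp(-\alpha t)\,\|(\xi,e,\dot e)(0)\|. \tag{9}
$$

*Thus the closed loop is semi-globally exponentially stable, and hence semi-globally asymptotically stable. The constants can be chosen uniformly over any compact set of triples $(\hat M,K_1,K_2)$ that satisfy the hypotheses.*

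*Proof.* Let $\varepsilon\le1$, and put

$$
s=\dot e+K_2e+K_1\xi,\qquad \zeta=(\xi,e),\qquad X=(\zeta,s).
$$

The map $(\xi,e,\dot e)\mapsto X$ is linear, invertible and independent of $\varepsilon$. By (7) and (8),

$$
u_m=u_0-\tfrac1\varepsilon\hat Ms-\tilde K_pe-\tilde K_d\dot e.
$$

The term $u_0$ cancels $f_0$ in (5), so

$$
\dot\zeta=F\zeta+(\varepsilon\dot g,\,s),\qquad \dot s=-\tfrac1\varepsilon As+\rho, \tag{10}
$$

where

$$
\rho=f-f_0-M_a^{-1}B(\tilde K_pe+\tilde K_d\dot e)+K_2\dot e+K_1(e+\varepsilon\dot g).
$$

Let $Q>0$ and $\Pi(z)>0$ solve $F^TQ+QF=-I$ and $A^T\Pi+\Pi A=I$. The matrix $\Pi$ is smooth in $z$ by Cramer's rule. Define

$$
V(z,X)=\zeta^TQ\zeta+s^T\Pi(z)s.
$$

The permitted initial values of $(z,X)$ lie in a compact set independent of $\varepsilon$, because $z(0)\in Z_\Delta$ and $g$ is bounded there. Choose $\ell$ greater than the maximum of $V$ on that set, and let

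$$
\Omega=\{(z,X):z\in Z,\ V\le\ell\}.
$$

On $\Omega$ the vector $\zeta$ is bounded, so $z$ lies in some $Z_R$. There $\Pi$ is uniformly positive definite, so $s$ is bounded as well. Hence $\Omega$ is compact and independent of $\varepsilon$, and on it $a\|X\|^2\le V\le b\|X\|^2$ for some $a,b>0$.

By (6), on $\Omega$ the terms $\dot g$ and $\rho$ are $O(\|X\|)$ and $\dot\Pi$ is bounded, uniformly in $t$ and $\varepsilon$. So for some $L\ge1$ independent of $t$ and $\varepsilon$,

$$
\begin{aligned}
\dot V&=-\|\zeta\|^2-\tfrac1\varepsilon\|s\|^2+2\zeta^TQ(\varepsilon\dot g,\,s)+s^T(2\Pi\rho+\dot\Pi s)\\
&\le-\|\zeta\|^2-\tfrac1\varepsilon\|s\|^2+L\|X\|\|s\|+\varepsilon L\|X\|^2\\
&\le-\|\zeta\|^2-\tfrac1{2\varepsilon}\|s\|^2+\tfrac32\varepsilon L^2\|X\|^2.
\end{aligned} \tag{11}
$$

The last line uses $L\|X\|\|s\|\le\frac1{2\varepsilon}\|s\|^2+\frac\varepsilon2L^2\|X\|^2$.

Take $\varepsilon^*=1/(3L^2)$. For $\varepsilon<\varepsilon^*$, inequality (11) gives

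$$
\dot V\le-\tfrac12\|X\|^2\le-\tfrac1{2b}V\qquad\text{on }\Omega.
$$

Since $V(0)<\ell$, the motion stays in the compact set $\Omega$ and exists for all time. Moreover $\|X(t)\|\le\sqrt{b/a}\,\exp(-t/(4b))\|X(0)\|$, which gives (9).

Finally, every quantity bounded above depends continuously on $(\hat M,K_1,K_2)$. The same bounds can therefore be taken over a compact set of triples. ∎

**Remark 3.** Stability in [1] refers to the state $(e,\dot e,y)$. By (6) and (10),

$$
y=\dot s-\varepsilon K_1\dot g=-\tfrac1\varepsilon As+O(\|(e,\dot e)\|).
$$

Since $A$ and $K_1$ are invertible, the norms of $(e,\dot e,y)$ and $(\xi,e,\dot e)$ are equivalent for fixed $\varepsilon$ and bounded $(e,\dot e)$. Theorem 1 therefore gives stability in the sense of [1]. By (2) and (9), the velocity of $z$ is integrable, so the hand and object also converge to a definite configuration.

### 3.3. Gain Tuning

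The tuning rule of [1, Section 3.3], which comes from [2], is

$$
K_p=\hat M\big(K_1+\tfrac1\varepsilon K_2\big),\qquad
K_i=\tfrac1\varepsilon\hat MK_1,\qquad
K_d=\hat M\big(K_2+\tfrac1\varepsilon I\big), \tag{12}
$$

with fixed $\hat M,K_1,K_2>0$. Part (a) of the following corollary is the corrected form of Theorem 1 and Corollary 1 of [1], with one threshold serving for both. Part (b) allows the three gains to be chosen separately.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $\Delta>0$.*

*(a) Under Assumption 3, there exist $K_p^*,K_i^*,K_d^*$ such that the conclusion of Theorem 1 holds for all gains of the form (12) with $K_p>K_p^*$, $K_i>K_i^*$, $K_d>K_d^*$. The last inequality alone suffices.*

*(b) Let $1\le\kappa\le\nu$, and suppose $\kappa\|B-I\|<1$ on $Z$. There exists $k^*>0$ such that the conclusion of Theorem 1 holds for all $K_p,K_i,K_d>k^*I$ for which $K_d$ has condition number at most $\kappa$ and all eigenvalues of the three matrices lie within a factor $\nu$ of one another.*

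*Proof.* The matrix $F$ is Hurwitz whenever $W,WK_1,WK_2>0$ for some $W$. Indeed, an eigenvalue $\lambda$ satisfies $(\lambda^2I+\lambda K_2+K_1)v=0$ for some $v\ne0$. Multiplying by $\bar v^TW$ gives a quadratic in $\lambda$ with positive coefficients, so $\operatorname{Re}\lambda<0$.

For (a), take $W=I$, $\tilde K_p=\hat MK_1$ and $\tilde K_d=\hat MK_2$. Let the starred gains be (12) at $\varepsilon^*$. Then $K_d-K_d^*=(1/\varepsilon-1/\varepsilon^*)\hat M$, so $K_d>K_d^*$ is equivalent to $\varepsilon<\varepsilon^*$.

For (b), write the gains as (7) with zero offsets and

$$
\varepsilon=1/\lambda_{\min}(K_d),\qquad \hat M=\varepsilon K_d,\qquad K_1=K_d^{-1}K_i,\qquad K_2=K_d^{-1}K_p.
$$

The triple lies in the compact set defined by $I\le\hat M\le\kappa I$ and $\nu^{-1}I\le\hat MK_j\le\nu I$ for $j=1,2$. Throughout this set, $F$ is Hurwitz by the choice $W=\hat M$. Assumption 3 holds by Remark 2, since

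$$
B\hat M+\hat MB^T\ge2\big(1-\kappa\|B-I\|\big)I>0.
$$

Take $k^*=1/\varepsilon^*$, with $\varepsilon^*$ uniform over the set. ∎

### 3.4. Extension to Input-Dependent Internal Forces

In grasp force optimization, the internal force contains an additional term $h(z,u_m)$. The input term in (5) then becomes

$$
\Phi(z,u_m)=M_a^{-1}\big(Bu_m+H^T\hat J_h^Th(z,u_m)\big).
$$

Some condition on $h$ is required, since $h=-2(P^T\hat G)^\dagger u_m$ reverses the sign of the feedback. A monotonicity condition of the kind used in [4] is enough. For $h=0$ it follows from Assumption 3.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold apart from the term $h$, and use the gains (7). Let $\Phi$ be locally Lipschitz, and Lipschitz in $u_m$ uniformly on each $Z_R\times\mathbb R^6$. Suppose that for some $C^1$ matrix $\Pi(z)>0$,*

$$
2w^T\Pi(z)\big(\Phi(z,v+\hat Mw)-\Phi(z,v)\big)\ge\|w\|^2\qquad(z\in Z,\ v,w\in\mathbb R^6). \tag{13}
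$$

*Then (9) holds as in Theorem 1, with $u_0$ defined by $f_0(z)+\Phi(z,u_0(z))=0$.*

*Proof.* For fixed $z$, the map $T(w)=\Pi(f_0+\Phi(z,\hat Mw))$ is Lipschitz and strongly monotone. Hence $w\mapsto w-\gamma T(w)$ is a contraction for small $\gamma>0$, and $u_0(z)$ exists and is unique. By (13),

$$
\|\hat M^{-1}(u_0(z)-u_0(z'))\|\le2\|\Pi(z)\|\,\|f_0(z)+\Phi(z,u_0(z'))\|.
$$

Fixing $z'$ shows that $u_0$ is bounded on $Z_R$. The last factor vanishes at $z=z'$, so $u_0$ is also Lipschitz there. Thus $\dot g=O(\|\dot e\|)$ for almost every $t$.

In (10), the term $-As/\varepsilon$ is replaced by $\Phi(z,u_0-\hat Ms/\varepsilon)-\Phi(z,u_0)$. The remainder is still $O(\|X\|)$, by the Lipschitz bound in $u_m$. By (13) with $w=-s/\varepsilon$, the new term contributes at most $-\|s\|^2/\varepsilon$ to $\dot V$. So the bounds in (11) hold almost everywhere, which suffices because $V$ is locally Lipschitz in $t$. ∎

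## 4. Necessity Results

This section shows that the two restrictions stated in the Introduction cannot be dropped. It is not used in the proof of Theorem 1.

### 4.1. General Grasps

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $f$ does not depend on $t$. Let $z^*$ be an interior point of $Z$ at which $e=0$ and $B$ is invertible. Then the origin $(\xi,e,\dot e)=0$ is unstable in each of the following cases.*

*(a) The gains $K_p,K_d$ are fixed, and $K_i=kI$ with $k$ sufficiently large.*

*(b) The gains are (7), $A(z^*)$ has an eigenvalue with negative real part, and $\varepsilon$ is sufficiently small.*

*Proof.* The point $(z,\sigma,\dot e)=(z^*,-K_i^{-1}u_0(z^*),0)$ is an equilibrium. At this point $u_m=u_0(z^*)$, whatever the gains. Put $\Gamma=M_a^{-1}B$, evaluated at $z^*$. Linearize (2), (4) and (5), and eliminate the variations of $z$ and $\sigma$. A number $\lambda\ne0$ is then an eigenvalue exactly when

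$$
\det\big(\lambda^3I+\lambda^2(\Gamma K_d+E_1)+\lambda(\Gamma K_p+E_0)+\Gamma K_i\big)=0,
$$

where $E_0,E_1$ do not depend on the gains.

In case (a), put $\lambda=k^{1/3}\mu$. The resulting monic polynomial in $\mu$ tends to $\det(\mu^3I+\Gamma)$ as $k\to\infty$. This limit has a root with positive real part, because every nonzero complex number has such a cube root.

In case (b), put $\lambda=\mu/\varepsilon$. The limit as $\varepsilon\to0$ is $\det(\mu^3I+\mu^2A(z^*))$, which has a root with positive real part by hypothesis.

By continuity of roots, the linearization has an eigenvalue with positive real part in both cases. For a $C^1$ vector field with such an eigenvalue, the unstable manifold theorem [11, Chapter IX] gives a nonconstant solution that tends to the equilibrium as $t\to-\infty$. Along it $e\not\equiv0$, since otherwise $z$ and $\sigma$ would be constant. Thus motions starting arbitrarily near the equilibrium reach a fixed nonzero error. ∎

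Part (a) shows that independent lower bounds on the three gains do not suffice for any such grasp. In part (b), any configuration has $e=0$ for a suitable reference, and $A$ does not depend on the reference. So for time-invariant systems, if stability is required for every reference, Assumption 3 is necessary at each interior configuration where $A$ has no eigenvalue on the imaginary axis.

### 4.2. An Explicit Grasp

Both failures also occur when the integrator starts at zero. Take three fingers, each with three orthogonal prismatic joints and a spherical tip, with $J_h=M_h=I$ and $C_h=0$. They hold a homogeneous ball of unit mass at three equally spaced points of a great circle. Choose these points as the $p_{t_i}$.

The approximation $\hat G$ of [1] is the grasp map of the points $p_{t_i}$ about $p_a$. Here, therefore, $\hat G=G$ and $J_a=P^{-1}$. For $\beta=\pm1$ and $k_f>0$, let

$$
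\tau_e=w_e=0,\qquad \hat J_h=\beta I,\qquad u_{f_i}=\beta k_f(p_a-p_{t_i}).
$$

Then $Gu_f=0$ and $B=\beta I$.

These relations persist when the fingers and the ball translate together. During such a motion, $C_{ho}\dot x_o=0$, and $M_{ho}$ is block diagonal with translational block $4I$. With no slip imposed as the constraint in (1), Assumptions 1–7 of [1] hold throughout the motion.

For positive scalar gains $k_p,k_i,k_d$, a translation along the first axis solves the closed loop exactly when

$$
p\big(\tfrac{d}{dt}\big)\sigma_1=0,\qquad p(\lambda)=4\lambda^3+\beta(k_d\lambda^2+k_p\lambda+k_i).
$$

Start from $\sigma(0)=e(0)=0$ and $\dot e_1(0)=\delta\ne0$. The Laplace transform of $e_1$ is $4\delta\lambda/p(\lambda)$. Hence $e_1$ is unbounded, however small $\delta$ is, whenever $p$ has a root with positive real part.

For $\beta=1$ the model is exact, and the Routh–Hurwitz criterion gives such a root whenever $4k_i>k_pk_d$. Gains of this kind exceed any prescribed thresholds. For $\beta=-1$, one has $p(0)<0$, so there is a positive root for every choice of positive gains.

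## 5. Conclusion

Semi-global exponential stability of the blind grasping controller of [1] was proved with a single Lyapunov function. The proof applies to uniformly regular grasps with smooth disturbances that are constant at rest, when the gains grow together and the input matrix satisfies a Hurwitz condition. Without the last two conditions the original statement is false. Once the integrator is measured from the value that holds the current configuration, the only property of the rolling kinematics that the proof needs is that the configuration moves at a rate bounded by a multiple of the task velocity.
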